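# Exact Worst-Case Losses at Market-Clearing Equilibria of High-SNR Spectrum Leasing with Operator-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Huang and Shou showed that two operators who lease and resell spectrum lose at most 25% of their coordinated profit when each user has the same channel to both. They left operator-dependent channels open. We determine how far such a guarantee extends to $n$ operators with arbitrary costs and channel gains. We keep their high SNR rate model, treat the users as divisible, and ration bandwidth to maximize the users' total payoff. We consider all pure, mixed and correlated leasing equilibria whose prices clear the market. When costs are high enough, every equilibrium is of this kind.

The worst-case profit ratio is exactly
$$\rho_n=\frac{2e^{(r-1)/n}}{n+r},\qquad r=\sqrt{n^2-n+1},$$
and every user's expected payoff is at least its coordinated payoff. The worst-case fraction of the optimal social welfare is exactly
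$$\kappa_n=\frac{n}{n-1}\,e^{-\frac{n}{2(n-1)}},$$
which decreases to $1/\sqrt e$. Explicit networks attain both bounds for every $n\ge2$. In particular, at these equilibria competition can yield less welfare than coordination if and only if $n\ge3$, and this requires operator-dependent channels.

## I. Introduction

Dynamic spectrum leasing lets a secondary operator rent idle bandwidth from a license holder and resell it to users. Duan, Huang and Shou [1] modeled two such operators by a three-stage game of leasing, pricing and purchasing. In the high SNR regime, they showed that competition costs the operators at most a quarter of their coordinated profit and never hurts a user.

Their analysis assumes that a user's channel does not depend on the operator. Bandwidth is then a single commodity, and the equilibria have closed forms. The assumption fails when operators have their own base stations, and [1] poses that case as future work. Each operator may then have nearby users whom it serves almost as a monopolist, and distant users for whom it must compete. Its profit need not be quasi-concave, and a pure leasing equilibrium need not exist.

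We ask *which guarantees survive for arbitrary channels and any number of operators, and what their best possible constants are.*

The first three results below concern market-clearing equilibria of the high SNR model in Sections II and III.

- *Tight profit bound.* The operators keep at least a fraction $\rho_n$ of the coordinated profit, where $\rho_2\approx0.773$ and $\rho_n\sim e/n$. A network with common channels attains this value. Thus operator-dependent channels do not worsen the worst case, while a third operator already breaks the 25% bound.
- *Protection of every user.* No user's expected payoff is lower than under coordination.
- *Tight welfare bound.* Social welfare is at least a fraction $\kappa_n$ of the optimum, and two user classes suffice to attain this value. For $n\ge3$ it is below the fraction $2/e$ that coordination achieves.
- *Scope.* High leasing costs force the market to clear. The high SNR assumption cannot be dropped: with the exact Shannon rate, the duopoly game of [1] can lose more than 27%.

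Section II gives the model, and Section III carries out the backward induction. Section IV collects the properties shared by all equilibria. Section V states the tight bounds, Section VI treats the exact Shannon rate, and Section VII concludes.

### A. Related Work

Joint spectrum acquisition and pricing by two operators was studied in [1], [2]. Ref. [3] allows many providers and provider-dependent channels, with a different utility model and fixed capacities. Its equilibrium clears the market and has no efficiency loss. The losses studied here come from the choice of capacities.

Our leasing stage is a Cournot game with differentiated products. Tsitsiklis and Xu bound the profit loss [4] and the welfare loss [5] for one homogeneous product. Kluberg and Perakis [6] treat differentiated products with affine demand, and [7] gives a tight bound for price competition with linear demand. These results do not cover our demand system, which is both differentiated and nonlinear. It is known from other demand models that competition can give less welfare than monopoly [5], [8]. Here we find the exact extent of that effect and the number of operators that it requires.

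Several of our tools are borrowed. The reduction of capacity and price competition to a Cournot game goes back to [9]. Its dependence on rationing was shown in [10], and the role of elastic demand in [11]. Our clearing conditions are those of a linear Fisher market [12]. Lemma 1 restates standard properties of such markets (see [13]), and Lemma 2 scales prices on reachable sets as in [14]. Summing deviation inequalities to cover correlated equilibria follows the smoothness method [15], [16]. The new ingredients are the inequalities in Appendices E and F and the networks that make them tight.

## II. Network Model

There are $n\ge2$ operators and finitely many classes of users. Each class is a divisible unit mass. (The rationing formulas of [1] also treat the population as divisible.) Class $k$ has maximum power $P_k^{\max}$ and channel gain $h_{ki}>0$ to operator $i$. With noise density $n_0$, put $g_{ki}=P_k^{\max}h_{ki}/n_0$. We say that the channels are *common* if $g_{ki}$ does not depend on $i$.

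A user who buys bandwidth $w$ from operator $i$ at unit price $p_i$ has the high SNR payoff $w\ln(g_{ki}/w)-p_iw$. Its optimal demand and its resulting payoff both equal
$$d_{ki}(p_i)=g_{ki}e^{-1-p_i}.$$

Operator $i$ pays $C_i>0$ per unit of leased bandwidth. Table I lists the notation.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $G_i=\sum_k g_{ki}$ | Aggregate wireless characteristic at operator $i$ |
| $a_{ki}=d_{ki}(C_i)$ | Demand of class $k$ if operator $i$ sells at cost |
| $A_i=\sum_k a_{ki}$ | Total demand if operator $i$ alone sells at cost |
| $M=\sum_k\max_i a_{ki}$ | Optimal social welfare (Section V-A) |
| $B_i$, $q_i$ | Lease and sales of operator $i$ |
| $B(S)$, $Q$ | Total lease of a set $S$, and of all operators |
| $m_i$, $u_k$ | Margin of operator $i$ and payoff of class $k$ at clearing prices |

In Stage I, the operators simultaneously choose leases $B_i\in[0,A_i]$. No larger amount can be sold at a price that covers its cost. Operator $i$ is *active* if $B_i>0$. In Stage II, the active operators observe $B$ and simultaneously choose prices $p_i\ge0$. In Stage III, each user buys from at most one operator. Operator $i$ earns $p_iq_i-C_iB_i$.

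## III. Backward Induction of the Game

### A. Admission of Users in Stage III

Let $x_{ki}\ge0$ be the fraction of class $k$ served by active operator $i$. We assume that admission maximizes the users' total payoff:
$$\max_x\sum_{k,i}x_{ki}d_{ki}(p_i)\quad\text{s.t.}\quad \sum_i x_{ki}\le1,\qquad q_i=\sum_kx_{ki}d_{ki}(p_i)\le B_i. \tag{1}$$
Any measurable choice among the optimal solutions is allowed. By complementary slackness, no user prefers an operator that has unsold bandwidth. With two operators and common channels, the realized demands of [1] solve (1), so this rule extends theirs.

**Definition 1.** A *clearing solution* for $B\ne0$ consists of payoffs $u_k>0$ and, for the active operators, margins $m_i$ and purchases $w_{ki}\ge0$ such that
$$\sum_iw_{ki}=u_k,\qquad \sum_kw_{ki}=B_i,\qquad u_k\ge a_{ki}e^{-m_i}, \tag{2}$$
with equality in the last condition whenever $w_{ki}>0$. A pair $(k,i)$ with equality is *tight*. The *clearing prices* are $p_i^*=C_i+m_i$. We set $u(0)=0$.

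At these prices, every optimal solution of (1) sells all the bandwidth and gives class $k$ the payoff $u_k$. Indeed, the objective is at most $\sum_ku_k=Q$, and $x_{ki}=w_{ki}/u_k$ attains this value. Conditions (2) also give, for active $i$,
$$e^{m_i}=\max_k\frac{a_{ki}}{u_k},\qquad B_i\le A_ie^{-m_i}\le Q. \tag{3}$$

**Lemma 1.** *A clearing solution exists, and $u$ and $m$ are unique. Each $u_k$ is nondecreasing in $B$. The function $\pi_i(B)=B_im_i(B)$, taken as $0$ when $B_i=0$, is continuous.*

See Appendix A for the proof.

### B. Price Competition in Stage II

**Game 1 (Pricing Game).** The players are the active operators. Operator $i$ chooses $p_i\ge0$ and receives the revenue $p_iq_i$.

**Theorem 1.** *Fix $B\ne0$.*

1. *An operator that charges $p_i\le p_i^*$ sells its whole lease, whatever the others charge. Its expected revenue in any equilibrium is therefore at least $B_ip_i^*$.*
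2. *If $p_i^*\ge1$ for all active $i$, then $p^*$ is an equilibrium.*
3. *If a possibly mixed equilibrium gives every active $i$ an expected revenue above $B_i$, then its prices equal $p^*$ almost surely.*

The proof is in Appendix B.

### C. Leasing Decisions in Stage I

An *equilibrium* of the three-stage game has two parts. The first is a possibly mixed equilibrium of Game 1 for every $B$, measurable in $B$. The second is a distribution of $B$ under which no operator, knowing its own lease, gains by changing it. Independent leases give the subgame perfect equilibria, and we also allow correlated leases. The equilibrium is *market-clearing* if the prices charged equal $p^*(B)$ almost surely. Prices after a deviation need not clear the market.

**Game 2 (Investment Game).** Operator $i$ chooses $B_i\in[0,A_i]$ and receives $\pi_i(B)$.

**Proposition 1.** *The leases of a market-clearing equilibrium form a correlated equilibrium of Game 2. Moreover:*

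1. *If all $C_i>1$, every equilibrium with deterministic leases is market-clearing.*
2. *Suppose that*
$$\sum_jG_je^{1-C_j}<\min_iG_i. \tag{4}$$
*Then every equilibrium is market-clearing, every Nash equilibrium of Game 2 extends to a subgame perfect equilibrium, and one exists.*

The proof is also in Appendix B. For any channels, (4) holds once the costs are large enough.

## IV. Equilibrium Properties

We first describe how a lease moves its owner's price. Given a clearing solution, draw an arc $i\to j$ between active operators if some class buys from $i$ and is tight with $j$. Let $F_i$ be the set of operators reachable from $i$, and $R_i$ the set from which $i$ is reachable. Both contain $i$. Define the *local market shares*
$$\sigma_i^-=\frac{B_i}{B(F_i)},\qquad \sigma_i^+=\frac{B_i}{B(R_i)},$$
and set both to $0$ for inactive $i$.

**Lemma 2.** *For $B_i>0$, the left and right derivatives of $m_i$ in $B_i$ are $-\sigma_i^-/B_i$ and $-\sigma_i^+/B_i$.*

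In particular, the local shares are measurable functions of $B$ alone.

Now fix a correlated equilibrium of Game 2, and let $\mathbb E_i$ denote expectation given $B_i$. Put $\bar m_i=\mathbb E_im_i$ if $B_i>0$, and $\bar m_i=0$ otherwise.

**Lemma 3.** *For any set $\mathcal S$ of classes, let $a=\sum_{k\in\mathcal S}a_{ki}$ and $U=\sum_{k\in\mathcal S}u_k$. Almost surely,*
$$\mathbb E_i\sigma_i^-\le\bar m_i\le\mathbb E_i\sigma_i^+\le1,\qquad B_i\le\bar m_i\,\mathbb E_iQ, \tag{5}$$
$$\ln a\le\bar m_i+\mathbb E_i\ln U\quad\text{if }\mathcal S\ne\emptyset, \tag{6}$$
$$ae^{-y}\le\mathbb E_iU+\frac{B_i(\bar m_i-y)^+}{y}\quad\text{for all }y>0. \tag{7}$$

Both lemmas are proved in Appendix C. By (6), $Q>0$ almost surely. Condition (5) rules out small deviations. Condition (7) rules out large ones, in which an operator expands to capture distant users.

**Observation 1.** *Game 2 can have no pure equilibrium, even with two operators and two classes.*

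Appendix D gives an example. A guarantee for all networks must therefore cover randomized leases.

**Observation 2.** *The equilibria found in [1] for $C_1+C_2<1$ are not equilibria of Game 2.*

They rest on the joint cap $B_1+B_2\le Ge^{-2}$ imposed in [1], where $G=G_1=G_2$. Their margins sum to $2-C_1-C_2>1$, whereas (5) requires a sum of $1$ under common channels. The ratio $0.75$ in [1] comes from these equilibria. Where the cap does not bind, the worst ratio in [1] is $0.773$.

## V. Impact of Competition among the Operators

### A. The Coordinated Case and the Social Optimum

Serving class $k$ from operator $i$ at margin $m$ earns $ma_{ki}e^{-m}\le a_{ki}/e$, with equality at $m=1$. Coordinated operators therefore charge $C_i+1$ and lease exactly what is demanded. Each class then chooses an operator with the largest $a_{ki}$. The total profit and the users' payoffs are
$$T^{co}=M/e,\qquad u_k^{co}=\max_ia_{ki}/e.$$

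*Social welfare* is the sum of all profits and user payoffs. Its coordinated value is $2M/e$. Its maximum is $M$, because $\max_w\{w\ln(g_{ki}/w)-C_iw\}=a_{ki}$. At a market-clearing equilibrium, the expected total profit and welfare are
$$T=\mathbb E\sum_i\pi_i,\qquad W=T+\mathbb EQ.$$

### B. Impact on the Operators' Profits

**Theorem 2.** *For every $n\ge2$ and all costs and channel gains, every market-clearing equilibrium satisfies $T\ge\rho_nT^{co}$. For every $n\ge2$, equality holds at a pure, market-clearing, subgame perfect equilibrium of a network with common channels.*

The proof is in Appendix E. In the worst network, one operator has a moderate cost advantage over $n-1$ identical rivals.

### C. Impact on the Users' Payoffs

**Theorem 3.** *At every market-clearing equilibrium, $\mathbb Eu_k\ge u_k^{co}$ for every class $k$.*

To see this, apply (7) with $\mathcal S=\{k\}$ and $y=1$. Since $\bar m_i\le1$, we get $\mathbb Eu_k\ge a_{ki}/e$ for every $i$.

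### D. Impact on Social Welfare

**Theorem 4.** *For every $n\ge2$ and all costs and channel gains, every market-clearing equilibrium satisfies $W\ge\kappa_nM$. For every $n\ge2$, equality holds at a pure, market-clearing, subgame perfect equilibrium of a network with at most two classes. With common channels, the bound improves to $W\ge2M/e$ for every $n$.*

The proof is in Appendix F. Table II lists the constants.

**Table II. Worst-case ratios**

| $n$ | 2 | 3 | 4 | 5 | 10 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Profit, $\rho_n$ | 0.773 | 0.613 | 0.504 | 0.427 | 0.240 | $\sim e/n$ |
| Welfare, $\kappa_n$ | 0.736 | 0.709 | 0.685 | 0.669 | 0.638 | $1/\sqrt e$ |

We have $\kappa_2=2/e$, and $\kappa_n$ is strictly decreasing. At market-clearing equilibria, therefore, two competing operators always produce at least the coordinated welfare, while three may not.

In the worst network for $n\ge3$, operator 1 is the efficient supplier of all users but serves only its nearby users, at the monopoly price. Its rivals compete for the distant users and hold their price down. To win those users, operator 1 would have to cut its price for the nearby ones too, and it gains nothing by doing so.

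## VI. A Limit in the General SNR Regime

The 25% bound of [1] is proved at high SNR. For the exact rate $w\ln(1+g/w)$ and common channels, [1, Theorem 3] leads to the following investment game. With $G=1$, the leases satisfy $Q=B_1+B_2\le0.462$, and operator $i$ earns $B_i(P(Q)-C_i)$, where
$$P(Q)=\ln(1+1/Q)-\frac1{1+Q}.$$

**Proposition 2.** *For some positive costs, this game has an equilibrium with $Q<0.462$ whose total profit is less than $0.73$ times the coordinated profit.*

The proof is in Appendix G. Neither $\rho_2$ nor $0.75$ carries over to the exact rate.

## VII. Conclusion and Future Work

We have found the exact worst-case profit and welfare at market-clearing equilibria of high SNR spectrum leasing, for any number of operators and any channel gains. Operator-dependent channels leave the worst-case profit ratio and the protection of users unchanged. They lower the worst-case welfare as soon as there are three operators.

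Our bounds do not cover equilibria whose prices fail to clear the market, which Proposition 1 does not exclude at low costs. The exact constants for the Shannon rate remain open. We also do not know whether the bounds extend to coarse correlated equilibria, since our deviations depend on the operator's own lease.

## Appendix

### A. Proof of Lemma 1

Eisenberg and Gale [12] prove the following. Given positive valuations $a_{ki}$ and positive budgets $B_i$, there are prices $u_k>0$ and expenditures $w_{ki}\ge0$ such that each buyer $i$ spends its whole budget on goods maximizing $a_{ki}/u_k$, and each good $k$ collects exactly $u_k$. Taking the active operators as buyers and the classes as goods gives (2).

Let $B'\ge B\ne0$ have clearing solutions with payoffs $u'$ and $u$. Suppose that $\gamma=\max_ku_k/u'_k>1$. Let $\mathcal S$ be the set of maximizing classes, and $J$ the set of operators that sell to $\mathcal S$ under $B$. For $i\in J$, some maximizer of $a_{ki}/u_k$ lies in $\mathcal S$. Hence every maximizer of $a_{ki}/u'_k$ lies in $\mathcal S$, and
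$$\sum_{\mathcal S}u'_k\ge B'(J)\ge B(J)\ge\sum_{\mathcal S}u_k=\gamma\sum_{\mathcal S}u'_k,$$
a contradiction. Thus $u'\ge u$. Taking $B'=B$ gives uniqueness of $u$, and then of $m$ by (3).

Monotonicity and $\sum_ku_k=Q$ make $u$ Lipschitz. So $\pi_i$ is continuous where $B_i>0$. Continuity at $B_i=0$ follows from (3), which gives $B_i\ln(A_i/Q)\le\pi_i\le B_i\ln(A_i/B_i)$. ∎

### B. Proofs of Theorem 1 and Proposition 1

*Part 1.* Take optimal dual variables $z_k,\lambda_j\ge0$ for (1). They satisfy $z_k\ge(1-\lambda_j)d_{kj}(p_j)$, with equality if $x_{kj}>0$. Suppose that $p_i\le p_i^*$ and $q_i<B_i$. Then $\lambda_i=0$, so every $z_k$ is positive and every class is fully served.

Put $\gamma_j=(1-\lambda_j)e^{p_j^*-p_j}$ and $\gamma=\max_j\gamma_j\ge\gamma_i\ge1$. Let $J$ be the set of maximizers. Consider a class $k$ that is tight with a member of $J$ in the clearing solution. If $x_{kj}>0$, then
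$$\gamma u_k\le z_k=\gamma_jd_{kj}(p_j^*)\le d_{kj}(p_j).$$
Since $d_{kj}(p_j^*)\le u_k$, this forces $j\in J$. So class $k$ buys at least $\gamma u_k$ from $J$.

The values $u_k$ of these classes sum to at least $B(J)$, so $\sum_{j\in J}q_j\ge\gamma B(J)$. Hence $\gamma=1$, $i\in J$, and all members of $J$ sell out. This contradicts $q_i<B_i$. The revenue bound follows, and is trivial if $p_i^*<0$.

*Part 2.* At any prices,
$$\sum_jq_je^{p_j-p_j^*}=\sum_{k,j}x_{kj}d_{kj}(p_j^*)\le Q. \tag{8}$$
If all $j\ne i$ charge $p_j^*$, they sell out. Operator $i$ then earns at most $p_iB_i\min\{1,e^{p_i^*-p_i}\}$. When $p_i^*\ge1$, this is at most $p_i^*B_i$.

*Part 3.* Write the expected revenue of $j$ as $B_j\hat p_j$. Then $\hat p_j>1$ and $\hat p_j\ge p_j^*$. From $e^z\ge1+z$,
$$\mathbb E[q_je^{p_j-\hat p_j}]\ge B_j\hat p_j-(\hat p_j-1)\mathbb Eq_j\ge B_j.$$
Multiply by $e^{\hat p_j-p_j^*}\ge1$ and sum over $j$. By (8), every inequality must be an equality. Thus $\hat p_j=p_j^*$, and almost surely $q_j=B_j$ and $p_j=\hat p_j$. ∎

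*Proof of Proposition 1.* In a market-clearing equilibrium, operator $i$ receives $\pi_i(B)$. By part 1 of Theorem 1, a deviation to $x$ yields at least $\pi_i(x,B_{-i})$. So no deviation is profitable in Game 2.

Suppose that the leases are deterministic and all $C_i>1$. An active operator could have leased nothing, so its expected revenue is at least $C_iB_i>B_i$. Part 3 of Theorem 1 applies.

Under (4), every $B\ne0$ and every active $i$ satisfy
$$G_ie^{-1-p_i^*}\le Q\le\sum_jA_j<G_ie^{-2}.$$
So $p_i^*>1$, and Theorem 1 makes $p^*$ the unique pricing equilibrium. The leasing stage is then exactly Game 2. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium [17]. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* First lower $B_i$ by a small $\delta$, and put $\gamma=1-\delta/B(F_i)$. A class that buys from $F_i$ is tight only with members of $F_i$. Multiply the payoffs and purchases of these classes by $\gamma$, and add $-\ln\gamma$ to the margins in $F_i$. For small $\delta$, the inequalities in (2) persist, and so does every tight pair involving these classes.

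Each $j\in F_i\setminus\{i\}$ now has $(1-\gamma)B_j$ unsold. Shift this amount of purchases along a path from $i$ to $j$, using on each arc the class that defines it. This is feasible for small $\delta$ and gives a clearing solution. So the left derivative of $m_i$ is $-1/B(F_i)$.

Next raise $B_i$ by a small $\delta$, and put $\gamma=1+\delta/B(R_i)$. A class that is tight with a member of $R_i$ buys only from $R_i$. Scale these classes by $\gamma$, and add $-\ln\gamma$ to the margins in $R_i$. All other classes have strict inequalities with $R_i$, which persist. Shift the excess purchases at each $j\in R_i\setminus\{i\}$ along a path to $i$. This gives a clearing solution, and the right derivative is $-1/B(R_i)$. ∎

*Lemma 3.* By (3), $\pi_i$ is negative for leases above $A_i$. So $B_i$ almost surely maximizes $\mathbb E_i\pi_i(x,B_{-i})$ over all $x\ge0$.

Statement (5) is trivial if $B_i=0$. For $x>0$, the function $m_i(x,B_{-i})$ is continuous in $x$ and has one-sided derivatives in $[-1/x,0]$. We may therefore differentiate under $\mathbb E_i$. The two one-sided optimality conditions give the first part of (5). The second part follows from $\sigma_i^-\ge B_i/Q$ and Jensen's inequality.

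Raising the lease to a positive $x\ge B_i$ raises $U$ by at most $x-B_i$, by Lemma 1 and $\sum_ku_k=Q$. For nonempty $\mathcal S$, (2) then gives
$$m_i(x,B_{-i})\ge\ln a-\ln(U+x-B_i). \tag{9}$$
If $B_i>0$, take $x=B_i$ to get (6). If $B_i=0$, the left side of (9) has nonpositive conditional expectation, and letting $x\downarrow0$ gives (6).

Statement (7) is trivial for empty $\mathcal S$. For $y\ge\bar m_i$, it follows from (6) and Jensen's inequality. For $y<\bar m_i$, take $x=B_i\bar m_i/y>B_i$. Optimality, (9) and Jensen's inequality give
$$xy=B_i\bar m_i\ge x\ln\frac{a}{\mathbb E_iU+x-B_i},$$
which rearranges to (7). ∎

### D. Proof of Observation 1

Let $a_{11}=3$ and $a_{12}=a_{21}=a_{22}=1$, and consider a pure equilibrium. If only one operator is active, its margin is $1$ by (5), so $u_2=1/e$. But (6) for the other operator requires $u_2\ge1$. Since $Q>0$, both are active.

A single arc $i\to j$ between them would give $\sigma_j^-=1>\sigma_j^+$, against (5). So either there is no arc and $m_1=m_2=1$, or there are two arcs and $m_i=B_i/Q$. In both cases $|m_1-m_2|<\ln3$. Class 1 is then not tight with operator 2, which sells only to class 2.

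In the first case, class 2 is tight with both operators, which creates the arc $2\to1$. In the second case, the arc $1\to2$ must come from class 2, so $m_1=m_2$. Then $B_2=Q/2$, although $B_2\le u_2=Q/4$. Both cases are impossible. ∎

### E. Proof of Theorem 2

Assign each class to one operator that maximizes $a_{ki}$. Let $M_i$ and $U_i$ be the sums of $a_{ki}$ and $u_k$ over the classes assigned to $i$. Then $\sum_iM_i=M$ and $\sum_iU_i=Q$.

*1) Constants.* Put $t=1/(r+1)<1/2$ and $s=1-(n-1)t$. From $r^2-1=n(n-1)$ we get
$$n(n-1)t^2=1-2t,\qquad 2(1-nt)=\frac2{n+r},\qquad \rho_n=2(1-nt)e^{1-s}.$$
Let $c=\rho_n/e$, $\beta=2t-nt^2$ and $\psi(z)=(z-t)^2+\beta$. Then
$$\psi(s)=\psi'(s)=2(1-nt)=ce^s.$$
On $[0,1]$, the function $\psi(z)-ce^z$ has second derivative at least $2-\rho_n>2-2e/3>0$. Hence
$$ce^z\le\psi(z)\qquad(0\le z\le1). \tag{10}$$

*2) One operator.* Write $m=\bar m_i$, $\bar U=\mathbb E_iU_i$ and $\bar Q=\mathbb E_iQ\ge\bar U$. We claim that
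$$cM_i\le B_i(m-2t)+t^2\bar Q+\beta\bar U. \tag{11}$$

Suppose that $m\le2t$. Since $B_i\le m\bar Q$, the right side is at least
$$(m-t)^2\bar Q+\beta\bar U\ge\psi(m)\bar U\ge ce^m\bar U\ge cM_i.$$
The last step is (6) with Jensen's inequality, and is trivial if $M_i=0$.

Suppose that $m>2t$. By (10), $ce^{2t}\le t^2+\beta\le2t$. So (7) with $y=2t$ gives
$$cM_i\le ce^{2t}\Big(\bar U+\frac{B_i(m-2t)}{2t}\Big)\le(t^2+\beta)\bar U+B_i(m-2t).$$
This proves (11).

*3) Summation.* Take expectations in (11) and sum over $i$:
$$\rho_nT^{co}=cM\le T+(nt^2+\beta-2t)\,\mathbb EQ=T.$$

*4) Tightness.* Take one class with common characteristic $g=e^{1+s+C_1}$, and costs $C_j=C_1+s-t$ for $j\ge2$. Choose $C_1$ large enough for (4). Then $a_{11}=e^s$ and $a_{1j}=e^t$, where $s-t=1-nt>0$.

Each profit $\pi_i=B_i\ln(a_{1i}/Q)$ is concave in $B_i$. At $B=(s,t,\dots,t)$ we have $Q=1$, and every first-order condition holds. So $B$ is an equilibrium, with
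$$T=s^2+(n-1)t^2=2(1-nt),\qquad T^{co}=e^{s-1}.$$
The ratio is $\rho_n$, and Proposition 1 gives subgame perfection. ∎

### F. Proof of Theorem 4

Keep $M_i$ and $U_i$ as in Appendix E. Put $\theta=n/(n-1)$, so that $\kappa_n=\theta e^{-\theta/2}$. We first show that large local shares for some operators force large local shares for the others.

**Lemma 4.** *For every $B$ and every nonempty set $S$ of active operators,*
$$(n-1)\sum_{j\notin S}B_j\sigma_j^-+\sum_{i\in S}B_i(2-\sigma_i^+)\ge Q. \tag{12}$$

*Proof.* All sums run over active operators. Let $v_j=\max\{\sigma_i^+:i\in S\cap F_j\}$, with $v_j=0$ if this set is empty. Then $v_i\ge\sigma_i^+$ for $i\in S$. Since $i\in F_j$ exactly when $j\in R_i$,
$$\sum_jB_jv_j^2\le\sum_{i\in S}(\sigma_i^+)^2B(R_i)=\sum_{i\in S}B_i\sigma_i^+.$$
Let $Z=\sum_jB_j(1-v_j)^2$. For $l\in F_j$ we have $F_l\subseteq F_j$, and so $v_l\le v_j\le1$. Hence $Z\ge B(F_j)(1-v_j)^2$, and the AM–GM inequality gives
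$$2B_j(1-v_j)\le(n-1)B_j\sigma_j^-+\frac Z{n-1}.$$
Sum this over the at most $n-1$ operators outside $S$:
$$\begin{aligned}(n-1)\sum_{j\notin S}B_j\sigma_j^-&\ge2\sum_{j\notin S}B_j(1-v_j)-Z\\&=Q-\sum_jB_jv_j^2-2\sum_{i\in S}B_i(1-v_i)\\&\ge Q-\sum_{i\in S}B_i(2-\sigma_i^+).\qquad∎\end{aligned}$$

*1) The bound for $n\ge3$.* Let $S=\{i:\bar m_i>2/n\}$. This set is random, but whether $i\in S$ depends only on $B_i$.

For $i\in S$, (7) with $y=\theta/2$ gives
$$\kappa_nM_i\le\theta\,\mathbb E_iU_i+B_i(2\bar m_i-\theta)^+.$$
For $2/n\le m\le1$ we have $(2m-\theta)^+\le m-\frac{2-m}{n-1}$. Indeed, the right side equals $\theta(m-2/n)\ge0$, and it exceeds $2m-\theta$ by $(2-\theta)(1-m)$. With (5), we obtain
$$\kappa_nM_i-B_i\bar m_i\le\mathbb E_i\Big[\theta U_i-\frac{B_i(2-\sigma_i^+)}{n-1}\Big]\qquad(i\in S). \tag{13}$$

For $i\notin S$, we use a function $\varphi\le\theta$ on $[0,1]$. If $n\ge4$, let $\varphi\equiv1+1/n$. If $n=3$, let
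$$\varphi(\sigma)=\tfrac32e^{\ell(\sigma)},\qquad \ell(\sigma)=-\tfrac1{12}+\tfrac3{25}\big(\sigma-\tfrac23\big).$$
In both cases $\ln\varphi$ is affine with slope in $[0,1)$, and $\varphi(2/n)e^{-2/n}\ge\kappa_n$. For $n=3$ this is an equality. For $n\ge4$ it says that $e^{-(\theta/2-2/n)}\le1-n^{-2}$, which holds because
$$\frac\theta2-\frac2n=\frac{(n-2)^2}{2n(n-1)}\ge\frac16,\qquad e^{-1/6}\le\frac67<\frac{15}{16}.$$
Jensen's inequality, (5) and (6) now give
$$\mathbb E_i[\varphi(\sigma_i^+)U_i]\ge\varphi(\bar m_i)e^{-\bar m_i}M_i\ge\kappa_nM_i.$$
Therefore
$$\kappa_nM_i-B_i\bar m_i\le\mathbb E_i\big[\varphi(\sigma_i^+)U_i-B_i\sigma_i^-\big]\qquad(i\notin S). \tag{14}$$

Let $X_i$ be the bracket in (13) or (14), whichever applies. Then $\kappa_nM-T\le\mathbb E\sum_iX_i$. It remains to show that $\sum_iX_i\le Q$ in every realization.

If $S\ne\emptyset$, Lemma 4 and $\varphi\le\theta$ give $\sum_iX_i\le\theta Q-Q/(n-1)=Q$.

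If $S=\emptyset$, put $H=\sum_jB_j\sigma_j^-/Q$. It suffices to show that $\varphi(\sigma_i^+)\le1+H$ for every $i$. We have $H\ge\sum_j(B_j/Q)^2\ge1/n$, which settles $n\ge4$.

For $n=3$, write $\sigma=\sigma_i^+$. If $\sigma\le3/8$, then $\varphi(\sigma)<4/3\le1+H$, because $\ell(3/8)<-0.118<\ln(8/9)$. If $\sigma>3/8$, then $i$ is active. Put $b=B_i/Q$. Lemma 4 for the set $\{i\}$, together with $\sigma_i^-\ge b$, gives
$$1+H\ge\frac32+b^2-\frac{b(2-\sigma)}2\ge\frac32\Big(1-\frac{(2-\sigma)^2}{24}\Big).$$
The function $\ln(1-(2-\sigma)^2/24)$ is concave, so it suffices to compare it with $\ell$ at $\sigma=3/8$ and $\sigma=1$:
$$\ell(3/8)<\ln\tfrac89<\ln\tfrac{1367}{1536},\qquad \ell(1)<-0.043<\ln\tfrac{23}{24}.$$
This proves $W\ge\kappa_nM$ for $n\ge3$.

*2) The bound for $n=2$.* Let $\chi_{ij}$ be the indicator of the arc $i\to j$, where $j\ne i$. Then
$$B_i(1-\sigma_i^-)=\chi_{ij}\frac{B_1B_2}Q,\qquad B_i(1-\sigma_i^+)=\chi_{ji}\frac{B_1B_2}Q.$$
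Hence $\sum_iB_i(\sigma_i^+-\sigma_i^-)=0$. By (5), each term has nonnegative expectation given $B_i$, so these conditional expectations vanish almost surely. Thus $\bar m_i=\mathbb E_i\sigma_i$, where $\sigma_i=(\sigma_i^-+\sigma_i^+)/2$.

Let $Y=Q+B_1\sigma_1+B_2\sigma_2$, so that $W=\mathbb EY$. We have $B_1(1-\sigma_1)=B_2(1-\sigma_2)$ and $B_i\le\sigma_iQ$. Using $e^{-z}\le1-z+z^2$ for $z\ge0$, we get for each $i$
$$Y=2Q-2B_i(1-\sigma_i)\ge2Q\big(1-\sigma_i(1-\sigma_i)\big)\ge2Qe^{\sigma_i-1}.$$
By (6) and Jensen's inequality, $M_i\le\mathbb E[U_ie^{\sigma_i}]$. Therefore $2M/e\le\mathbb E\sum_iU_iY/Q=W$.

*3) Common channels.* Here $a_{ki}/u_k$ does not depend on $k$. Every class is then tight with every active operator, so $\sigma_i^\pm=\sigma_i:=B_i/Q$. Let operator 1 have the lowest cost. Applying (5), (6) and Jensen's inequality to the set of all classes gives $M\le\mathbb E[Qe^{\sigma_1}]$. Since $(1+z^2)e^{-z}$ is nonincreasing,
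$$W\ge\mathbb E[Q(1+\sigma_1^2)]\ge\tfrac2e\,\mathbb E[Qe^{\sigma_1}]\ge\tfrac2eM.$$

*4) Tightness.* It suffices to specify the numbers $a_{ki}$. Setting $C_i=C$ and $g_{ki}=a_{ki}e^{1+C}$ with $C$ large ensures (4), so Proposition 1 applies.

For $n=2$, take one class with $a_{11}=e$ and $a_{12}=1$. Then $B=(1,0)$ is an equilibrium, with $W=2$ and $M=e$.

For $n\ge3$, put $y=\theta/2<1$, $f=1/(n-1)$ and $b=(1-y)f$. Take two classes with the following values $a_{ki}$.

| | Operator 1 | Each operator $j\ge2$ |
|---|---|---|
| Class 1 | $ey^2$ | $y^2$ |
| Class 2 | $e^y-ey^2$ | $(1-y)e^f$ |

Since $y^2<e^{y-1}\le1-y+y^2$, we have $0<a_{21}\le e(1-y)$. Consider $B=(y^2,b,\dots,b)$. In its clearing solution, operator 1 serves class 1 at margin $1$, and the others serve class 2 at margin $f$. The payoffs are $u_1=y^2$ and $u_2=1-y$.

To check deviations, note that $a_{21}/a_{2j}<e=a_{11}/a_{1j}$. So at any leases, if operator 1 sells to class 2, then class 1 buys only from operator 1.

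Suppose that operator 1 deviates to $x>0$.

- If it sells only to class 1, then $x\le a_{11}e^{-m_1}$. Its profit is at most $x\ln(ey^2/x)\le y^2$.
- If it sells to class 2, both classes are tight with it, so $x+1-y=e^{y-m_1}$. Its profit is $x(y-\ln(x+1-y))$. This concave function has its maximum $y^2$ at $x=y$.

Neither case improves on its profit $y^2$.

Suppose that an operator $j\ge2$ deviates to $x>0$. By (3), operators $2,\dots,n$ share one margin $m$.

- If one of them sells to class 1, then operator 1 sells only to class 1. So $u_1\ge y^2$ and $m=\ln(y^2/u_1)\le0$.
- Otherwise $x+(n-2)b\le(1-y)e^{f-m}$. The deviator earns at most $x\big(f-\ln\frac{x+(n-2)b}{(n-1)b}\big)$. This concave function has its maximum $bf$ at $x=b$.

Neither case improves on its profit $bf$. Hence $B$ is an equilibrium, and
$$W=2y^2+(1-y)(1+f)=\theta,\qquad M\ge a_{11}+a_{21}=e^{\theta/2}.$$
So $W\le\kappa_nM$, and step 1 gives equality. ∎

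### G. Proof of Proposition 2

We have $P'(Q)=-1/(Q(1+Q)^2)$. For $B_i\le Q\le1$,
$$\frac{B_iP''(Q)}{-P'(Q)}=B_i\Big(\frac1Q+\frac2{1+Q}\Big)\le2,$$
so each profit is concave in the operator's own lease.

Take $B=(9/35,6/35)$, so that $Q=3/7<0.462$. Let $C_1=P(3/7)-0.294$ and $C_2=P(3/7)-0.196$. Both are positive, since $P(3/7)=\ln(10/3)-0.7>0.5$. Each margin equals $-B_iP'(Q)=0.49B_i/Q$, so $B$ is an equilibrium. Its total profit is $0.1092$.

Coordinated operators can lease $1/4$ through operator 1 and earn
$$\tfrac14\big(P(1/4)-C_1\big)=\tfrac14(\ln1.5+0.194)>0.1498.$$
The ratio is below $0.1092/0.1498<0.73$. ∎
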